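\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Mixing times of exact tests under qi and qs]{Mixing times of exact tests to compare contingency tables under quasi-independence and quasi-symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bocci and Rapallo found Markov bases for the comparison of several square tables under quasi-independence or quasi-symmetry. We strengthen their result from connectivity to rapid mixing. Under quasi-independence, their chain mixes on every fiber in time polynomial in the sample size, the number of categories and the number of tables. Under quasi-symmetry, we determine exactly the classes of zero patterns on which moves of bounded degree mix in polynomial time, and we exhibit fibers on which every Markov basis is exponentially slow.
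\end{abstract}

\maketitle

\section{Introduction}

An exact conditional test for a log-linear model requires a sample from the hypergeometric distribution on a fiber, the set of tables with the observed sufficient statistic. The Diaconis--Sturmfels algorithm \cite{DS} produces it by a random walk with steps in a Markov basis. Bocci and Rapallo \cite{BR} used this method to test whether $H$ tables of size $I\times I$, with $N$ observations in all, share one quasi-independence or quasi-symmetry model. Their main result is that an explicit set of moves connects every fiber of this model, called $M_0$. They also give bases for a model $M_1$ with separate parameters and, when $H=2$, for its Lawrence lifting $M_2$. Connectivity ensures that the walk converges, but it does not bound the running time of the test.

Markov bases for models such as $M_0$ can also be obtained from toric fiber products \cite{Su}. Much less is known about running times. The independence model reduces to random transpositions \cite{Si}. A quasi-symmetry fiber with one observation for each pair of categories is a set of tournaments with given scores, and here rapid mixing was proved by McShine \cite{Mc}, after Kannan, Tetali and Vempala \cite{KTV}. The conjecture of \cite{KTV} on binary matrices with given margins was recently settled, with a sharp bound, by Fu, Qin and Wang \cite{FQW}. Particular local chains are known to be slow on some matchings and orientations \cite{DJM,MRST}. The fibers of $M_0$ can be sampled in polynomial time by a reduction to the permanent \cite{JSV}, but that algorithm is not a walk on the fiber. For the Diaconis--Sturmfels walk under quasi-symmetry we know of no earlier bound polynomial in $N$ and $I$, even for a single table with arbitrary positive counts.

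In this paper we attach to each fiber a graph, and to the graph an integer $d$, its chord width. We prove that a subset of the moves of \cite{BR} has relaxation time $(N+I+H)^{O(d)}$ (Theorem~\ref{main}), and we extend the bound to the other bases of \cite{BR}. Under quasi-independence $d\le3$ on every fiber. Under quasi-symmetry $d=1$ as soon as each pair of categories has been observed once, in either order and in any table. The parameter is the right one for quasi-symmetry: moves of bounded degree mix in polynomial time on a class of graphs if and only if $d$ is bounded on that class (Corollary~\ref{dich}). Moreover, in the worst case no Markov basis can improve the order of the exponent (Theorem~\ref{slow}).

The proof uses the two-copy encoding of Jerrum and Sinclair \cite{JS} and the mountain climbing theorem, which was brought to Markov chains in \cite{BRVV,DJM}. The main obstacle is that, with unequal counts, the shortcuts available in one copy need not exist in the other. We overcome it by a potential on the categories and by paths that are allowed to stop before reaching their target.

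Two questions remain. Our absolute constant in the exponent is large, and the bounds of \cite{Mc,FQW} are far better in their special cases, so it would be useful to find the true exponent for small $d$. We also do not treat $M_2$ with more than two tables.

Sect.~\ref{recall} fixes the notation and defines the chord width. Sect.~\ref{orient} proves a variance inequality for orientations of multigraphs. Sect.~\ref{compa} contains the upper and lower bounds for the comparison of tables, and Sect.~\ref{examples} returns to the two data sets of \cite{BR}.

\section{Markov chains for quasi-independence and quasi-symmetry}\label{recall}

For a table $F$ of size $I\times I$, with $I\ge3$, quasi-independence fixes the row sums, the column sums and the diagonal. Quasi-symmetry also fixes the totals $n_{ij}=F_{ij}+F_{ji}$. We call the resulting fibers \emph{base fibers}. Under quasi-independence we also allow structural zeros, the same in all tables. Every fiber $\mathcal F$ carries the hypergeometric distribution $\pi(f)\propto\prod_k 1/f_k!$.

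Stack $H$ tables as the layers of $f=(f_{ijh})$, and let $F$ be their sum. The model $M_0$ fixes the base fiber of $F$ and the size $N_h$ of each layer. The model $M_1$ fixes the base fiber of each layer, and $M_2$ fixes $F$ as well. Under $M_0$, the sum of $\prod 1/f_{ijh}!$ over the tables with a given $F$ is $N!/(\prod F_{ij}!\prod N_h!)$. Hence $F$ is hypergeometric on its base fiber. Given $F$, the table $f$ is obtained by dealing the $N$ observations uniformly at random into layers of sizes $N_h$.

The \emph{support graph} $G$ of a base fiber, or of a fiber of $M_0$ above it, is defined as follows.
\begin{itemize}
\item Under quasi-independence, $G$ is the bipartite graph on rows and columns whose edges are the off-diagonal cells that are not structural zeros. A cycle gives a move with entries $+1$ and $-1$ alternating along it.
\item Under quasi-symmetry, $G$ has vertices $1,\dots,I$, and $ij$ is an edge if $i\ne j$ and $n_{ij}>0$. A cycle $i_1\dots i_q$ gives a move with $-1$ at $(i_t,i_{t+1})$ and $+1$ at $(i_{t+1},i_t)$, indices modulo $q$.
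\end{itemize}
These moves and their negatives are the \emph{loops} of the cycle. Each nonzero row of a loop contains one $+1$ and one $-1$. The \emph{degree} of a move is the sum of its positive entries.

A \emph{split} of a loop is a three-way table obtained by putting each row of the loop in one layer. An \emph{exchange} swaps the layers of two observations lying in different cells and different layers. These are the moves of types 1 and 2 in the Markov basis $\mathcal M_0$ of \cite{BR}. That basis uses all loops under quasi-symmetry, and the loops of chordless cycles under quasi-independence. Here a \emph{chord} is an edge joining two non-consecutive vertices of a cycle.

For a reversible chain let $\trel=1/(1-\lambda_2)$ be the relaxation time, where $\lambda_2$ is the second largest eigenvalue. Given a set of moves $\mathcal B=-\mathcal B$, the Diaconis--Sturmfels chain draws $b\in\mathcal B$ uniformly and, if $f+b\in\mathcal F$, accepts it with probability $\min\{1,\pi(f+b)/\pi(f)\}$. Put
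\[
\mathcal E_{\mathcal B}(g)=\sum_{f\in\mathcal F}\ \sum_{b\in\mathcal B:\,f+b\in\mathcal F}\min\{\pi(f),\pi(f+b)\}\,\bigl(g(f+b)-g(f)\bigr)^2 .
\]
The variational formula for the spectral gap \cite{LP} reads
\begin{equation}\label{var}
\trel=2|\mathcal B|\,\sup_{g\text{ nonconstant}}\frac{\Var_\pi g}{\mathcal E_{\mathcal B}(g)} .
\end{equation}
By the multinomial theorem $\min\pi\ge(HI^2)^{-N}$. So, from any starting table, the lazy chain is within $\varepsilon$ of $\pi$ in total variation after $\lceil2\trel(N\log(HI^2)+\log\varepsilon^{-1})\rceil$ steps \cite{LP}. It is therefore enough to study $\trel$.

\begin{definition}
The \emph{chord width} $d(G)$ is the least integer $d\ge1$ such that, on every cycle of $G$, any two disjoint subpaths with $d$ vertices each are joined by an edge of $G$.
\end{definition}

A chordless cycle has length at most $2d(G)+1$.

\begin{example}\label{exwidth}
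Complete graphs have $d=1$, and complete multipartite graphs and split graphs have $d\le2$. If each vertex is non-adjacent to at most $z$ others, then $d\le z+1$. For quasi-independence without structural zeros $d\le3$. Indeed, of two disjoint paths on three vertices, the first contains two rows or two columns, the second contains a row and a column, and each line of the table has only one diagonal cell.
\end{example}

\section{Orientations with given out-degrees}\label{orient}

In this section $G=(V,E)$ is a multigraph without self-loops, and $d=d(G)$. Two parallel edges form a chordless cycle. Fix an integer $n\ge\max\{|V|,|E|,2\}$. The two directions of each edge carry positive weights whose ratio lies in $[1/n,n]$. The weight $w(X)$ of an orientation $X$ is the product of the weights of its arcs.

Let $Z(a)$ be the total weight of the orientations with out-degree vector $a$. Fix $s$ with $Z(s)>0$, let $\Omega$ be the set of orientations with out-degree vector $s$, and let $\nu=w/Z(s)$ on $\Omega$. We write $X^R$ for $X$ with the edges of $R$ reversed, $\dist(X,Y)$ for the number of edges on which $X$ and $Y$ differ, and $e_v$ for the unit vectors. If $X$ and $Y$ differ on every edge of $R$, then
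\begin{equation}\label{swap}
w(X^R)\,w(Y^R)=w(X)\,w(Y).
\end{equation}
All constants implied by $O(\cdot)$ are absolute.

\begin{theorem}\label{poinc}
For every $g:\Omega\to\mathbb R$,
\[
\Var_\nu g\le n^{O(d)}\sum_{X\in\Omega}\sum_C\nu(X)\bigl(g(X^C)-g(X)\bigr)^2,
\]
where $C$ runs over the chordless directed cycles of $X$.
\end{theorem}

We need four lemmas. The first constructs the potential. It uses pairings as in \cite{CDG}, and inequalities similar to \eqref{exch} are known for matchings \cite{BSVV}.

\begin{lemma}\label{level}
There is $\ell\in\mathbb R^V$ such that $Z(s+a)\le Z(s)\,n^{3\|a\|_1-\langle\ell,a\rangle}$ for all $a\in\mathbb Z^V$.
\end{lemma}

\begin{proof}
We first show that, if $Z(a)Z(b)>0$ and $a_u>b_u$, then for some $v$ with $a_v<b_v$
\begin{equation}\label{exch}
Z(a)Z(b)\le n^3\,Z(a-e_u+e_v)\,Z(b+e_u-e_v).
\end{equation}
Let $X,Y$ have out-degree vectors $a,b$. Let $D$ be the set of edges on which they differ, directed as in $X$. In $D$, out-degree minus in-degree equals $a-b$. At each vertex, pair as many incoming arcs of $D$ as possible with outgoing ones, and share the weight $w(X)w(Y)$ equally among all such pairings. Their number depends only on $a$, $b$ and the edge set $D$.

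Start from one unpaired arc leaving $u$ and follow the pairs. This trail ends with an unpaired arc entering a vertex $v$ with $a_v<b_v$. Reversing it in both orientations gives $X',Y'$ with out-degree vectors $a-e_u+e_v$ and $b+e_u-e_v$. In $X'$ every pair still consists of an incoming and an outgoing arc. The trail can be recovered from $X'$, $Y'$ and the pairing, since exactly one unpaired arc now enters $u$.

If $u$ had in-degree $p$ and out-degree $q>p$ in $D$, the number of ways to form $p$ pairs at $u$ changes from $p!\binom qp$ to $(p+1)!\binom{q-1}p$. It grows by a factor at most $n$. The same holds at $v$, and nothing changes elsewhere. By \eqref{swap}, each $v$ receives total weight at most $n^2Z(a-e_u+e_v)Z(b+e_u-e_v)$, which proves \eqref{exch}.

Now put $\lambda(u,v)=3-\log_n\bigl(Z(s+e_u-e_v)/Z(s)\bigr)\in(-\infty,\infty]$. For $t\ne u\ne v$, apply \eqref{exch} to $a=s+e_u-e_v$ and $b=s+e_t-e_u$. For either possible choice of the second vertex, the right side is $n^3Z(s)Z(s+e_t-e_v)$. Hence $\lambda(t,v)\le\lambda(t,u)+\lambda(u,v)$. This is trivial when $u\in\{t,v\}$ or the right side is infinite. The finite numbers $\ell_u=\min_z\lambda(u,z)$ thus satisfy $\ell_u-\ell_v\le\lambda(u,v)$, that is,
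\[
Z(s+e_u-e_v)\le Z(s)\,n^{3-\ell_u+\ell_v}.
\]
Finally, let $a\neq0$ with $Z(s+a)>0$. Applying \eqref{exch} to $s+a$ and $s$ gives $u,v$ with $a_u>0>a_v$ and $Z(s+a)\le n^{6-\ell_u+\ell_v}Z(s+a-e_u+e_v)$. The lemma follows by induction on $\|a\|_1$.
\end{proof}

The \emph{rise} of an arc $x\to y$ is $\ell_y-\ell_x$, and $r(P)$ is the total rise of a set of arcs $P$. An arc is \emph{steep} if its rise is at least $20$. Reversing a steep arc $x\to y$ changes the weight by a factor at most $n$, and $Z(s+e_y-e_x)\le n^{-14}Z(s)$. Summing over the edges gives
\begin{equation}\label{rare}
\nu\{Y:\ Y\text{ has a steep arc}\}\le n^{-12}.
\end{equation}

Let $D$ be a set of edges in which each vertex $v$ has even degree $2\delta_v$, and put $\Lambda(D)=\prod_v\delta_v!$. A \emph{heap} on $D$ is a partition of $D$ into undirected cycles, together with an acyclic precedence relation on the pairs of cycles that share a vertex. A vertex is \emph{balanced} if its in-degree and out-degree in $D$ agree. Part (i) of the next lemma is classical \cite{CF,Vi}.

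\begin{lemma}\label{heap}
Fix an orientation of $D$.
\begin{itemize}
\item[(i)] If all vertices are balanced, exactly $\Lambda(D)$ heaps consist of directed cycles.
\item[(ii)] If at most $2k$ vertices are unbalanced, at most $n^{4k}\Lambda(D)$ heaps have at most one cycle that is not directed.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Such a heap linearly orders the cycles through each vertex, hence the arcs leaving it. We show that each of the $\Lambda(D)$ systems of orders comes from exactly one heap. The first arcs of the orders contain a directed cycle $C$. In a heap inducing the orders, let $C_v$ be the first cycle through $v$. If $v\to v'$ is an arc of $C$, then $C_v$ passes through $v'$, so $C_{v'}$ equals or precedes $C_v$. By acyclicity these cycles all coincide. Thus $C$ belongs to the heap and precedes every cycle it meets. Deleting $C$ gives existence and uniqueness by induction.

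(ii) By (i), we may suppose that one cycle is not directed. The unbalanced vertices are then its $k'$ sources and $k'$ sinks, with $k'\le k$, and they cut it into $2k'$ directed paths. Each sink ends two paths, so there are at most $n^{2k'}$ possibilities for the pairs of endpoints. Fix one, and add a new arc from the end to the start of each path. The enlarged digraph is balanced, with out-degree $\delta_v+1\le n$ at the $2k'$ special vertices.

In a linear extension of the heap, replace the exceptional cycle by the $2k'$ directed cycles just formed, listed consecutively. This gives a heap on the enlarged digraph, from which the original heap is recovered by deleting the new arcs. By (i), there are at most $n^{2k'}\Lambda(D)$ such heaps.
\end{proof}

Consider the following experiment. Draw $X,Y$ independently from $\nu$, and let $D$ be the set of edges on which they differ. Draw uniformly a heap on $D$ whose cycles are directed in $X$. List its cycles as $C_1,\dots,C_m$ according to their least edges in a fixed order of $E$. Put $X_i=X^{C_1\cup\dots\cup C_i}$, so that $X_0=X$, $X_m=Y$ and $m\le n/2$.

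\begin{definition}
Let $C$ be a directed cycle of $U\in\Omega$. An orientation $W\in\Omega$ is \emph{$(k,\rho)$-close} to $(U,C)$ if there is a union $P$ of at most $k$ subpaths of $C$ with $r(P)\le\rho$ and $\dist(W,U^P)\le k$. Rises are computed in $U$.
\end{definition}

\begin{lemma}\label{count}
Let $W\in\Omega$, let $k\ge1$ be an integer and let $\rho\in\mathbb R$. The probability that $W$ is $(k,\rho)$-close to some $(X_{i-1},C_i)$ is at most $\nu(W)\,n^{14k+\rho}$.
\end{lemma}

\begin{proof}
For each outcome in this event choose $i$ and $P$. Put $R=C_1\cup\dots\cup C_{i-1}\cup P$, $X'=X^R$ and $Y'=Y^R$. By \eqref{swap}, the outcome has probability $w(X')w(Y')/(Z(s)^2\Lambda(D))$.

The pair $X',Y'$ determines $D$. In $X'$ at most $2k$ vertices of $D$ are unbalanced, and only $C_i$ can fail to be directed. By Lemma~\ref{heap} there are at most $n^{4k}\Lambda(D)$ possible heaps. Given the heap, $X$ and $Y$ are determined by $i$ and the direction of $C_i$ in $X$, which leaves at most $n$ choices.

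At most $(n+1)^k\le n^{2k}$ orientations $X'$ lie within distance $k$ of $W$, and each has weight at most $n^kw(W)$. Every $X'$ that occurs has out-degree vector $s+a$ with $\|a\|_1\le2k$ and $\langle\ell,a\rangle=r(P)\le\rho$. Then $Y'$ has out-degree vector $s-a$. By Lemma~\ref{level}, the possible $Y'$ for this $X'$ have total weight at most $Z(s)n^{6k+\rho}$. Altogether the probability is at most $\nu(W)\,n^{4k+1+3k+6k+\rho}$.
\end{proof}

The next lemma is where the chord width enters. It uses the mountain climbing theorem \cite{Wh}: if $\phi,\psi:[0,1]\to[0,1]$ are continuous and piecewise linear, have no constant pieces, and fix $0$ and $1$, then there are continuous maps $\alpha,\beta:[0,1]\to[0,1]$, fixing $0$ and $1$, with $\phi\circ\alpha=\psi\circ\beta$.

\begin{lemma}\label{route}
There is an absolute positive integer $c$ with the following property. Let $C$ be a directed cycle of $U\in\Omega$ whose arcs all have rise greater than $-20$. Then there is a sequence $U=W_0,\dots,W_T$ in $\Omega$, with $T\le n^2+1$ and consecutive terms at distance at most $cd$, such that:
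\begin{itemize}
\item[(a)] each $W_i$ with $i<T$ is $(cd+t,\,cd-20t)$-close to $(U,C)$ for some integer $t\ge0$;
\item[(b)] either $W_T=U^C$, or $W_T$ is $(t,-20t)$-close to $(U,C)$ for some integer $t\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the endpoint.} Let $C'$ be a shortest directed cycle of $U$ in which every arc is steep or belongs to $C$. No chord of $C'$ is steep, since it would close a shorter such cycle. All arcs of $C'$ have rise greater than $-20$.

We take $W_T=U^{C'}$. If $C'\ne C$, let $t=|C'\setminus C|\ge1$. Then $P=C'\cap C$ is a union of at most $t$ subpaths, and $r(P)=-r(C'\setminus C)\le-20t$. This proves (b). The term $W_0$ satisfies (a) with $P=\emptyset$, so if $|C'|<3d$ we take $T=1$.

\emph{Step 2: short paths.} Otherwise, cut the vertices of $C'$ into $p\ge3$ consecutive blocks $B_i$, with $d\le|B_i|<2d$, indexed modulo $p$ in the direction of $C'$. Let $A_i$ be the set of $z\notin\{i-1,i,i+1\}$ such that $U$ has an arc from $B_i$ to $B_z$, and put $\eta(i)=|A_i|$. The following claim adapts Landau's argument on kings in tournaments \cite{La}.

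\smallskip
\noindent\emph{Claim. If $B_i\ne B_j$ and $\eta(i)\ge\eta(j)$, there is a path $J$ of length at most $5d$ from some $u\in B_i$ to some $v\in B_j$, made of chords directed as in $U$ and of edges of the two $u$--$v$ paths of $C'$, directed from $u$ to $v$.}
\smallskip

Direct both stretches of $C'$ between $B_i$ and $B_j$ towards $B_j$. For $z\ne i,j$, let $z^+$ index the next block in this direction. Each of the $\eta(i)+2$ blocks indexed by $A=A_i\cup\{i-1,i+1\}$ can be entered from $B_i$ in one step. If some $z\in A$ has $z=j$, $z^+=j$ or $z^{++}=j$, we enter $B_z$ and follow the stretch to $B_j$.

If not, the indices $z^+$ with $z\in A$ are distinct and avoid $j-1,j,j+1$. There are more than $\eta(j)$ of them, so some $z^+$ is not in $A_j$. By the definition of $d$, a chord joins $B_{z^+}$ and $B_j$, and it must point into $B_j$. We enter $B_z$, follow the stretch into $B_{z^+}$, and take this chord. In both cases the path has length at most $4d+1$ and uses no edge inside $B_i$ or $B_j$. This proves the claim.

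\emph{Step 3: two uses of the claim.} Number the blocks so that $\eta$ is largest at $B_0=B_p$ and smallest at $B_o$, with $0<o<p$. For $0\le a\le b\le p$, let $Q_{ab}$ be the set of arcs of $C'$ with tail in $B_a\cup\dots\cup B_{b-1}$. Suppose that $0<b-a<p$. For any $x\in B_a$ and $y\in B_b$, the directed subpath $Q$ of $C'$ from $x$ to $y$ differs from $Q_{ab}$ in $O(d)$ arcs.

If $\eta(b)\ge\eta(a)$, the claim gives such $x,y$ and a path $J$ from $y$ to $x$ that is directed in $U^Q$. Reversing $J$ restores the out-degrees. Hence
\begin{equation}\label{repair}
\text{some }W\in\Omega\text{ satisfies }\dist(W,U^{Q_{ab}})=O(d).
\end{equation}

If $\eta(a)\ge\eta(b)$, the claim gives such $x,y$ and a path $J$ from $x$ to $y$. The arcs of $J$ outside $Q$ are chords or reversed arcs of $C'$, so each has rise less than $20$. Since $r(Q)=r(J)$, we get $r(Q\setminus J)\le100d$. Let $P=(Q\setminus J)\cap C$, and let $t$ be the number of the other arcs of $Q\setminus J$, all of which are steep. Then $P$ is a union of at most $t+5d+1$ subpaths of $C$, and
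\begin{equation}\label{charge}
|P\mathbin{\triangle}Q_{ab}|\le t+O(d),\qquad r(P)\le100d-20t .
\end{equation}

\emph{Step 4: climbing.} Perturb $\eta$ by less than $1/2$ so that distinct blocks have distinct values, keeping the extremes at $B_0$ and $B_o$. Interpolate linearly on $[0,p]$. By the mountain climbing theorem, two points can move continuously from $o$, one within $[0,o]$ to $0$ and the other within $[o,p]$ to $p$, always at equal height.

At sufficiently close times, record integer intervals $[a,a+1]\subseteq[0,o]$ and $[b,b+1]\subseteq[o,p]$ containing the two points, and erase whatever lies between two occurrences of the same pair. We obtain at most $n^2$ pairs $(a,b)$, going from $(o-1,o)$ to $(0,p-1)$, in which each coordinate changes by at most $1$ at each step.

For each pair, the ranges of heights on the two intervals meet. So \eqref{repair} applies to the lower end of $[a,a+1]$ and the higher end of $[b,b+1]$, while \eqref{charge} applies to the other two ends. Here lower and higher refer to height, so neither choice is $(o,o)$ or $(0,p)$. The resulting $W$ and $P$ satisfy $\dist(W,U^P)\le t+O(d)$, which gives (a). Take these orientations $W$ as $W_1,\dots,W_{T-1}$. Since $Q_{oo}=\emptyset$ and $Q_{0p}=C'$, all consecutive terms of $W_0,\dots,W_T$ are at distance $O(d)$.
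\end{proof}

\begin{proof}[Proof of Theorem~\ref{poinc}]
In the experiment above we build a route starting at $X$. If $Y$ has a steep arc, the route \emph{fails} at once. Otherwise all arcs of $D$, directed as in $X$, have rise greater than $-20$. We then follow the sequences of Lemma~\ref{route} for $(X_0,C_1),(X_1,C_2),\dots$ in turn. If the $i$-th sequence ends at an orientation other than $X_i$, the route fails and stops there.

Let $X^*$ be the end of the route and $\chi$ the indicator of failure, so that $X^*=Y$ when $\chi=0$. By \eqref{rare}, Lemma~\ref{count} and Lemma~\ref{route}(b), for every $W\in\Omega$,
\begin{equation}\label{fail}
\Pr(\chi=1,\ X^*=W)\le\nu(W)\Bigl(n^{-12}+\sum_{t\ge1}n^{-6t}\Bigr)\le\frac{\nu(W)}{16}.
\end{equation}
Assume that $g$ has mean zero and variance one. Since $X$ and $Y$ are independent,
\[
1=\E\bigl[g(X)(g(X)-g(X^*))\bigr]+\E\bigl[g(X)g(X^*)\chi\bigr]-\E\bigl[g(X)g(Y)\chi\bigr].
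\]
By \eqref{fail}, both $\E[g(X^*)^2\chi]$ and $\E\chi$ are at most $1/16$. Also $\E[g(X)^2g(Y)^2]=1$. The Cauchy--Schwarz inequality bounds each of the last two terms by $1/4$ in absolute value, and then gives
\begin{equation}\label{quarter}
\E\bigl(g(X)-g(X^*)\bigr)^2\ge\tfrac14 .
\end{equation}

The route has at most $n^3$ steps. By Lemmas~\ref{count} and~\ref{route}(a), the probability that some step starts at $W$ is at most
\[
\nu(W)\sum_{t\ge0}n^{15cd-6t}=\nu(W)\,n^{O(d)}.
\]
Bounding $|g(X)-g(X^*)|$ by $n^3$ times the largest increment along the route, we deduce from \eqref{quarter} that
\[
1\le n^{O(d)}\sum_{\substack{W,W'\in\Omega\\ \dist(W,W')\le cd}}\nu(W)\bigl(g(W)-g(W')\bigr)^2 .
\]

It remains to pass to chordless cycles. Two such orientations differ on edge-disjoint directed cycles of total length at most $cd$. A chord cuts a directed cycle of length $q$ into two shorter cycles with lengths adding up to $q+2$. One of them is directed, and after it is reversed so is the other. Reversing both reverses the original cycle and restores the chord. By induction, at most $\max\{1,q-2\}$ reversals of chordless cycles suffice, involving at most $2q$ edges in all.

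Thus $W$ and $W'$ are joined by at most $cd$ such reversals, all within distance $2cd$ of $W$. Each reversal is used by $n^{O(d)}$ pairs $W,W'$, and the weights involved differ by a factor $n^{O(d)}$. A last application of the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Comparison of several tables: rapid and slow mixing}\label{compa}

For a fiber of $M_0$ with support graph $G$, let $\mathcal L(G)$ be the set of loops of the chordless cycles of $G$. Let $\mathcal B(G)\subseteq\mathcal M_0$ consist of the splits of these loops and of all exchanges. Its moves have degree at most $2d(G)+1$, and $|\mathcal B(G)|\le(IH)^{O(d(G))}$.

\begin{theorem}\label{main}
There is an absolute constant $\kappa$ such that, under quasi-independence or quasi-symmetry, on every fiber of $M_0$ the Diaconis--Sturmfels chain with moves $\mathcal B(G)$ satisfies
\[
\trel\le(N+I+H)^{\kappa\, d(G)} .
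\]
\end{theorem}

\begin{proof}
Write $d=d(G)$ and $n=(NI)^2$. We first prove that on the base fiber
\begin{equation}\label{base}
\Var_\pi g\le n^{O(d)}\,\mathcal E_{\mathcal L(G)}(g).
\end{equation}

Under quasi-symmetry, replace the edge $ij$ by $n_{ij}$ parallel edges with unit weights, and let $F_{ij}$ count the arcs $i\to j$. Fixing the out-degrees amounts to fixing the margins. The image $\tilde\pi$ of $\nu$ is proportional to $\prod_{i<j}\binom{n_{ij}}{F_{ij}}$, so $\tilde\pi=\pi$.

Under quasi-independence, replace each edge by $N^2$ parallel edges with unit weights, and let $F_{ij}$ count the arcs from row $i$ to column $j$. Again the out-degrees encode the margins, and
\[
\tilde\pi(F)\propto\prod_{ij}\binom{N^2}{F_{ij}}\propto\pi(F)\prod_{ij}\ \prod_{0\le k<F_{ij}}\Bigl(1-\frac k{N^2}\Bigr),
\]
with $ij$ running over the edges of $G$. The last double product lies in $[1/2,1]$, because $\sum\binom{F_{ij}}2\le N^2/2$. So $\tilde\pi$ and $\pi$ agree within a factor $2$.

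Apply Theorem~\ref{poinc} to $g$, viewed as a function of the orientation. Reversing a cycle of length two leaves $F$ unchanged. Reversing any other chordless cycle adds a loop $m\in\mathcal L(G)$, and such a cycle has length at most $2d+1$. Hence the sum of $\nu(X)$ over the pairs $(X,C)$ that lead from $F$ to $F+m$ is at most $n^{O(d)}\tilde\pi(F)$. Replacing $X$ by $X^C$ shows that it is also at most $n^{O(d)}\tilde\pi(F+m)$. This proves \eqref{base}.

Now let $g$ be a function on the fiber of $M_0$, and put $\bar g(F)=\E(g\mid F)$. Then
\[
\Var g=\E\Var(g\mid F)+\Var\bar g .
\]
Given $F$, the layer labels of the observations are uniformly permuted. Transposing two labels either fixes $f$ or applies an exchange. The tables $f,f'$ before and after a random transposition both have law $\pi$, so a given pair has probability at most $\min\{\pi(f),\pi(f')\}$. The random transposition walk on $N$ items has spectral gap $2/N$ \cite{DSh}. Therefore $\E\Var(g\mid F)\le N\,\mathcal E_{\mathcal B(G)}(g)$.

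For the second term, let $F$ and $F+m$ lie in the base fiber, with $m\in\mathcal L(G)$. The second table arises from the first by moving one observation within each nonzero row of $m$. Deal the observations into layers in the same random way for both tables. This gives a coupling $\gamma$ of $\pi(\cdot\mid F)$ and $\pi(\cdot\mid F+m)$ under which $f'-f$ is a split of $m$. As for any coupling,
\[
\min\{\pi(F),\pi(F+m)\}\,\gamma(f,f')\le\min\{\pi(f),\pi(f')\}.
\]
By Jensen's inequality, $(\bar g(F+m)-\bar g(F))^2\le\sum\gamma(f,f')(g(f')-g(f))^2$. The pair $f,f'$ determines $F$ and $m$, so summing gives $\mathcal E_{\mathcal L(G)}(\bar g)\le\mathcal E_{\mathcal B(G)}(g)$. By \eqref{base}, $\Var g\le n^{O(d)}\mathcal E_{\mathcal B(G)}(g)$, and \eqref{var} concludes the proof.
\end{proof}

A finite relaxation time implies connectivity, so the theorem contains the main result of \cite{BR}. Under quasi-independence without structural zeros, $\mathcal B(G)=\mathcal M_0$ and $d\le3$. In that case the algorithm of \cite{BR} has polynomial relaxation time on every fiber.

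We turn to the other two models. Under $M_1$, let $G_h$ be the support graph of layer $h$. Under $M_2$ with $H=2$, we keep in $G$ only the following edges:
\begin{itemize}
\item for quasi-independence, the off-diagonal cells with $F_{ij}>0$;
\item for quasi-symmetry, the pairs $ij$ for which the $2\times2$ table with rows $(f_{ijh},f_{jih})$, $h=1,2$, has four positive margins.
\end{itemize}

\begin{proposition}
For $M_1$, the chain whose moves are the loops of $\mathcal L(G_h)$ placed in layer $h$, for $h=1,\dots,H$, has $\trel\le(N+I+H)^{O(\max_h d(G_h))}$. For $M_2$ with $H=2$, the chain with moves $(m,-m)$, $m\in\mathcal L(G)$, has $\trel\le(N+I)^{O(d(G))}$.
\end{proposition}

\begin{proof}
Under $M_1$ the layers are independent. By the Efron--Stein inequality, the variance is at most the sum of the expected conditional variances in the single layers, and \eqref{base} applies to each of them.

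Under $M_2$ the first layer determines the second. It suffices to represent its law by weighted orientations with $n=(NI)^2$, since the proof of \eqref{base} then applies unchanged. For quasi-independence this law is proportional to $\prod\binom{F_{ij}}{f_{ij1}}$, so we take $F_{ij}$ parallel edges with unit weights.

For quasi-symmetry the law is proportional to a product over $i<j$ of the hypergeometric weights of the $2\times2$ tables above. Let $c_0,\dots,c_q$ be the weights of the consecutive possible values of $f_{ij1}$ in one such table. The generating polynomial of a hypergeometric law has only real zeros \cite{Pi}, so
\[
\sum_{k=0}^q c_kz^k=c_0\prod_{l=1}^q(1+\theta_lz),\qquad\theta_l>0 .
\]
The ratios $c_1/c_0=\sum\theta_l$ and $c_{q-1}/c_q=\sum\theta_l^{-1}$ are at most $N^2$. We take $q$ parallel edges, the $l$-th with weight $\theta_l$ in the direction $i\to j$ and weight $1$ in the other direction.
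\end{proof}

Under quasi-symmetry the dependence on $d$ cannot be removed. Part (i) below concerns every graph and every chain with moves of bounded degree. Parts (ii) and (iii) allow moves of any degree. By a \emph{fixed-proposal chain} we mean a $\pi$-reversible chain that draws a move independently of the current table and then accepts or rejects it. The moves and their probabilities may be tailored to the fiber.

\begin{theorem}\label{slow}
Consider $M_0$ under quasi-symmetry, with any fixed $H$.
\begin{itemize}
\item[(i)] Let $G$ be a simple graph on $I$ vertices with $d=d(G)\ge k+3$, where $k\ge1$. There are fibers with support graph $G$ and arbitrarily large $N$ on which every $\pi$-reversible chain with moves of degree at most $k$ has
\[
\trel\ge2^{-I-1}(N/I^2)^{d-k-2}.
\]
\item[(ii)] For each integer $q\ge1$ there are fibers with $d\le8q+4$ and arbitrarily large $N\ge I$ on which every fixed-proposal chain has $\trel\ge N^{q/2}$.
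\item[(iii)] There are fibers with arbitrarily large $N\ge I$ on which every fixed-proposal chain has $\trel\ge2^{N/8-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix totals $n_{ij}$ and vertices $\sigma<\tau$. Start from the table with all observations strictly below the diagonal. For an increasing path from $\sigma$ to $\tau$ in the support graph, move one observation from $(j,i)$ to $(i,j)$ for each edge $i<j$ of the path. These tables form a whole base fiber. Indeed, the entries above the diagonal of any table in that fiber form a nonnegative integer flow of value one in an acyclic digraph, hence a path. The probability of a path is proportional to its \emph{weight}, the product of $n_{ij}$ over its edges.

Take any fiber of $M_0$ above this base fiber. For an event $S$, let $\Phi(S)$ be the stationary probability of a step from $S$ to its complement. The indicator of $S$ shows that $\trel\ge\pi(S)\pi(S^c)/\Phi(S)$.

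(i) Some cycle of $G$ contains two disjoint subpaths, red and blue, with $d-1$ vertices each and no edge between them. The rest of the cycle consists of two nonempty subpaths. Choose $\sigma$ in one and $\tau$ in the other. Number first the vertices off the cycle, then the subpath of $\sigma$, then the coloured vertices, then the subpath of $\tau$, so that both $\sigma$--$\tau$ paths of the cycle are increasing. No increasing path meets both colours.

Put $n_{ij}=\mu$ on the edges of the two coloured subpaths and $n_{ij}=1$ on the other edges of $G$. Then $\mu\le N\le\mu I^2$. Let $S$ be the event that the path uses an edge of the red subpath, and let $\Sigma$ be the total weight of all paths. Both $S$ and $S^c$ contain a path of weight $\mu^{d-2}$, so $\pi(S)\pi(S^c)\ge\mu^{d-2}/(2\Sigma)$. A move of degree at most $k$ can leave $S$ only from a path with at most $k$ edges of the red subpath. Such a path has weight at most $\mu^k$, so $\Phi(S)\le2^I\mu^k/\Sigma$.

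(iii) Let $I=4m+2$. Put $\sigma$ at level $0$, $\tau$ at level $m+1$, and two red and two blue vertices at each level $1,\dots,m$, numbering the vertices by level. Join vertices of the same colour at consecutive levels, join $\sigma$ to level $1$, and join $\tau$ to level $m$. Give these $8m$ edges the total $n_{ij}=1$, so that $N=8m$.

There are $2^m$ red paths and $2^m$ blue paths, all equally likely. Let $S$ be the event that the path is red. A red path and a blue path share no edge, so a move from one to the other determines both. For each proposed move, at most one red path can therefore become blue. Hence $\Phi(S)\le2^{-m-1}$, while $\pi(S)=1/2$.

(ii) In the last construction give the $8m$ edges the total $\mu=I^2$. Add a \emph{light} edge, of total $1$, between any two vertices whose levels differ by more than $q$. Each vertex is non-adjacent to at most $8q+3$ others, so $d\le8q+4$. Also $I\le N\le2I^3$.

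The $2^{m+1}$ paths without light edges have weight $\mu^{m+1}$ each. At most $I^{2k}2^{m+1}$ paths have $k\ge1$ light edges, and each has weight at most $\mu^{m+1-k(q+1)}$. So the probability of using a light edge is at most $\sum_{k\ge1}I^{-2qk}\le2I^{-2q}$. Let $S$ be the event that the path is red and has no light edge. Then $\pi(S)\pi(S^c)\ge1/8$, and as before $\Phi(S)\le2^{-m-1}+2I^{-2q}$. For large $m$ we obtain $\trel\ge I^{2q}/24\ge N^{q/2}$.
\end{proof}

\begin{corollary}\label{dich}
For any class $\mathcal G$ of simple graphs the following are equivalent.
\begin{itemize}
\item[(a)] There are constants $k$ and $K$ such that every quasi-symmetry fiber of $M_0$ with support graph in $\mathcal G$ carries a $\pi$-reversible chain with moves of degree at most $k$ and $\trel\le(N+I+H)^K$.
\item[(b)] The chord width is bounded on $\mathcal G$.
\end{itemize}
When they hold, the Diaconis--Sturmfels chain with moves $\mathcal B(G)$ is such a chain.
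\end{corollary}

\begin{proof}
Theorem~\ref{main} shows that (b) implies (a), and gives the last assertion. If some $G\in\mathcal G$ has $d(G)\ge k+K+3$, then Theorem~\ref{slow}(i) contradicts (a) as $N\to\infty$.
\end{proof}

\section{Examples}\label{examples}

Both data sets in \cite{BR} have $H=2$ and are analyzed under quasi-symmetry. We count moves up to sign.

\subsection{Rater agreement data}
Here $I=5$, and $n_{15}$ is the only total that vanishes. The support graph is $K_5$ minus an edge, so $d=2$, and its chordless cycles are seven triangles. The set $\mathcal B(G)$ has $7\cdot2^3$ splits and $\binom{25}2$ exchanges. Theorem~\ref{main} thus needs only $356$ of the $1004$ moves used in \cite{BR}.

\subsection{Social mobility data}
Here $I=4$ and all totals are positive, so $d=1$. The set $\mathcal B(G)$ has $4\cdot2^3+\binom{16}2=152$ moves, against $200$ in \cite{BR}. The difference grows quickly with finer classifications. Whenever all totals are positive, $\mathcal B(G)$ has $\binom I3H^3+\binom{I^2}2\binom H2$ moves and mixes in polynomial time, whereas $\mathcal M_0$ has more than $(I-1)!\,H^I/2$ moves.

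\end{document}
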